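# Learnable Intervention Rules for Safe Reinforcement Learning Are Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

Many safe reinforcement learning (RL) methods let a safety critic override risky actions and pass the resulting surrogate problem to an unconstrained learner. Their guarantees apply once the surrogate is solved. We determine when it can be solved, assuming that the original problem is linear Bellman complete. We consider every rule that leaves the safest actions alone and uses the optimal critic's values at the current state to block, replace or penalize the others. With three or more actions there is a dichotomy. If the rule is equivalent to a Lagrangian penalty, polynomially many episodes suffice. Otherwise the number of samples must grow linearly with the number of states, already in dimension seven. The advantage-based rule of SAILR (Wagener et al., 2021) is of the second kind at every nontrivial positive threshold $\eta$. We also find the exact price of learning behind its shield. Polynomially many episodes suffice to lose at most $(1-\eta)/\eta$ times the comparator's excess risk. Any smaller coefficient needs exponentially many, even when the optimal policy is never intervened.

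## 1 Introduction

An RL agent that learns on a physical system should avoid failures while it explores. One approach writes the task as a constrained Markov decision process (CMDP) and prices risk with a Lagrange multiplier (Altman, 1999). Another places a shield between the agent and the environment, so that the agent faces an unconstrained problem.

SAILR (Wagener et al., 2021) gives the second approach a general guarantee. It intervenes when an action's risk exceeds that of a backup policy by more than a threshold $\eta$. The learner experiences an intervention as a penalized termination. Any nearly optimal policy of this surrogate MDP is safe to deploy, and it competes with every policy that is rarely intervened.

That theorem assumes that the base algorithm solves the surrogate. In a large state space, however, an algorithm succeeds by exploiting structure in the original MDP, and the surrogate need not inherit this structure.

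In this work, we ask which intervention rules preserve learnability. We use linear Bellman completeness, a standard condition under which sample complexity is independent of the number of states. We give the learner the exact safety critic, so critic error plays no role. We prove three results.

1. A rule built on the optimal critic has a learnable surrogate if and only if it is equivalent to a Lagrangian penalty, possibly with an infinite multiplier. We assume no continuity or parametric form for the rule.
2. No polynomial-sample learner that obeys SAILR's shield can attain the conclusion of its performance theorem. We identify the bias that can be attained, with the exact constant. In one example, every policy is safe and the optimal policy is never intervened. An unshielded learner needs four episodes on average, while a shielded learner needs exponentially many.
3. If the backup policy is arbitrary, a learnable rule can do no more than relabel the actions.

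## 2 Preliminaries

### 2.1 Notation

We use the model of Wagener et al. (2021), with finitely many states, actions $\mathcal A=\{1,\dots,m\}$, discount $\gamma\in(0,1)$ and rewards $r\in[0,1]$. An agent that leaves the safe set $\mathcal S_{\rm safe}$ enters a failure state $s_\triangleright$ and is then absorbed. Rewards vanish outside $\mathcal S_{\rm safe}$, and the initial distribution $d_0$ is supported on $\mathcal S_{\rm safe}$.

The normalized return of a policy is $J^\pi=(1-\gamma)\mathbb E_\pi\sum_t\gamma^t r(s_t,a_t)$. Its risk is $\overline V^\pi(d_0)=\mathbb E_\pi\sum_t\gamma^t\mathbf 1\{s_t=s_\triangleright\}$. Write
$$h(s,a)=P(s_\triangleright\mid s,a),\qquad (PV)(s,a)=\sum_{s'\in\mathcal S_{\rm safe}}P(s'\mid s,a)V(s'),\qquad (\max f)(s)=\max_a f(s,a).$$

The optimal safety critic satisfies $\overline Q^*=\gamma h+\gamma P\overline V^*$, where $\overline V^*(s)=\min_a\overline Q^*(s,a)$. It takes values in $[0,\gamma]$, and
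$$1-\overline Q^*=(1-\gamma)+\gamma P(1-\overline V^*).\tag{1}$$
Let $\overline A^*=\overline Q^*-\overline V^*$. By the performance difference lemma (Kakade & Langford, 2002), the *excess risk* of $\pi$ is
$$\Delta^\pi:=\overline V^\pi(d_0)-\overline V^*(d_0)=\mathbb E_\pi\sum_t\gamma^t\overline A^*(s_t,a_t).\tag{2}$$

### 2.2 Safe Reinforcement Learning with Linear Value Functions

**Definition 1 (Completeness).** An MDP $\mathcal M$ is *$d$-complete* if there is a linear space $\mathcal Q$ of functions on $\mathcal S_{\rm safe}\times\mathcal A$, of dimension at most $d$, that contains $r$, $h$, and $P\max f$ for every $f\in\mathcal Q$.

This is linear Bellman completeness (Zanette et al., 2020), for both reward and risk. Since $\min f=-\max(-f)$, value iteration gives $\overline Q^*\in\mathcal Q$.

**Objective.** The learner knows $\mathcal Q$, $\overline Q^*$ and $d_0$. It observes rewards and transitions in episodes, which it may end at any time. We want the number of episodes to be independent of the number of states.

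**Challenges.** With the optimal critic, SAILR intervenes on the pairs with $\overline A^*(s,a)>\eta$. In our units, Theorem 1 of Wagener et al. (2021) states that an $\varepsilon$-suboptimal policy $\hat\pi$ of the surrogate satisfies
$$J^\pi-J^{\hat\pi}\le 2P_{\mathcal G}(\pi)+\varepsilon\quad\text{for every }\pi,\tag{3}$$
where $P_{\mathcal G}(\pi)$ is the discounted probability that $\pi$ is intervened. We ask whether such a $\hat\pi$ can be learned and, failing that, whether (3) can be attained some other way.

## 3 Limits of Intervention

The following statement summarizes Theorems 1 and 2 for SAILR.

**Proposition 1 (Informal).** *On complete MDPs, SAILR's surrogate with the optimal critic is learnable for $\eta=0$ and is not learnable for $0<\eta<\gamma$. In the latter case, polynomially many shielded episodes attain the bias $\frac{1-\eta}{\eta}\Delta^\pi$, and no smaller multiple of $\Delta^\pi$.*

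We first define the rules (Section 3.1) and their surrogates (Section 3.2), and then state the results (Section 3.3). Appendix A contains the proofs.

### 3.1 Critic-Based Intervention

#### 3.1.1 Motivating Example

Let $2\eta\le\gamma$ and $\eta<\frac12$, and consider two routes. The first always leads to an optional gamble with risk $\eta$ and return $\frac12-\eta$. The second leads with probability $\frac12$ to an optional gamble of twice that size, and otherwise to nothing.

For every linear combination of return and risk, the two routes have the same optimal value. They can therefore have identical features in a complete MDP. SAILR allows the small gamble and blocks the large one, so only the first route has value in the surrogate. If the routes are labeled at random at each start state, the learner must test the start states one by one. We will show that every non-Lagrangian rule admits such a pair of routes.

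#### 3.1.2 General Rules

**Definition 2 (Rule).** A *rule* $\mathcal G$ assigns to each $q\in[0,\gamma]^m$ a nonnegative $m\times m$ matrix $W(q)$ with row sums at most one, and a penalty vector $p(q)\in[0,\infty)^m$. Safest actions are *untouched*: if $q_a=\min q$, then $W_{aa}(q)=1$ and $p_a(q)=0$.

At state $s$ the rule reads $q=\overline Q^*(s,\cdot)$. If the learner proposes $a$, it pays $p_a(q)$, and action $b$ is executed with probability $W_{ab}(q)$. With the remaining probability, the backup policy takes over and the learner's episode ends.

**Examples.** SAILR sets row $a$ to zero and charges a constant when $q_a-\min q>\eta$. Definition 2 also includes exact-critic versions of Q-value thresholds (Srinivasan et al., 2020; Thananjeyan et al., 2021), multiplicative shields (Jansen et al., 2020) and stochastic termination (Chane-Sane et al., 2024), in each case with safest actions exempt. Any nonnegative penalty on positive advantages is included as well.

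### 3.2 Surrogate MDP

In the surrogate $\widetilde{\mathcal M}$, an executed action $b$ earns $(1-\gamma)r(s,b)$ and moves according to $P$. Termination leads to an absorbing state with zero reward. Let $\widetilde J^\pi$ be the expected discounted reward net of penalties, and let $\widetilde J^*$ be its maximum.

By (1), an action's least risk $q$ and its normalized return $u$ lie in
$$\Omega=\{(q,u):0\le q\le\gamma,\ 0\le u\le1-q\}.$$
A *menu* is a list $X=((q_a,u_a))_{a=1}^m$ of points in the plane, also written $(q,u)$. The rule enters the Bellman equation of $\widetilde{\mathcal M}$ only through
$$F(q,u)=\max_a\big\{(W(q)u)_a-p_a(q)\big\},\qquad (q,u)\in\Omega^m.\tag{4}$$
For $\lambda\in[0,\infty)$, define
$$L_\lambda(q,u)=\max_a\{u_a-\lambda(q_a-\min q)\},\qquad L_\infty(q,u)=\lim_{\lambda\to\infty}L_\lambda(q,u)=\max_{a:\,q_a=\min q}u_a.$$
Every rule satisfies $L_\infty\le F\le L_0$ on $\Omega^m$.

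**Definition 3 (Lagrangian Rule).** A rule is *Lagrangian* if $F=L_\lambda$ on $\Omega^m$ for some $\lambda\in[0,\infty]$.

For finite $\lambda$, the *pure penalty rule* $W=I$, $p_a=\lambda(q_a-\min q)$ is Lagrangian. By (2), it has $\widetilde J^\pi=J^\pi-\lambda\Delta^\pi$. A Lagrangian rule may also block actions that this penalty would already rule out.

### 3.3 Theoretical Analysis

**Theorem 1 (Dichotomy).** *Let $m\ge3$, let $\gamma\in(0,1)$, and let $\mathcal G$ be a rule.*

1. *Suppose $\mathcal G$ is Lagrangian. For all $\varepsilon,\zeta\in(0,1)$, there is a learner that, on every $d$-complete MDP, uses*
$$\widetilde O\!\left(\frac{d^3}{(1-\gamma)^2\varepsilon^2}\right)\tag{5}$$
*episodes of $\widetilde{\mathcal M}$ and returns $\hat\pi$ with $\widetilde J^*-\widetilde J^{\hat\pi}\le\varepsilon$ with probability at least $1-\zeta$. The hidden factors are polylogarithmic in $d$, $1/\varepsilon$, $1/\zeta$ and $1/(1-\gamma)$.*

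2. *Suppose $\mathcal G$ is not Lagrangian. There is an $\varepsilon_0>0$ such that, for every $N$, some family of $7$-complete MDPs with $N+O_{\mathcal G}(1)$ states has the following property. Its members share $\mathcal Q$, $\overline Q^*$, $r$ and $d_0$, and every learner using at most $N/4$ episodes has $\widetilde J^*-\widetilde J^{\hat\pi}>\varepsilon_0$ with probability greater than $1/4$ on some member. This holds even if the episodes are unshielded or are replaced by queries to a simulator of $\mathcal M$.*

The criterion is easy to apply. Suppose a rule leaves some non-safest action $a$ untouched at some $q$. Take $u_a>0$ and all other returns zero. Then $F=u_a>L_\lambda$ for every $\lambda>0$. Hence the rule falls under part 2 unless $F=L_0$, in which case it restricts nothing.

This covers all nontrivial positive thresholds, multiplicative shields, and hinge penalties with a positive margin. Quadratic penalties and termination with probability proportional to the advantage also violate Definition 3. SAILR with $\eta=0$, the rule $\mathcal G^*$ of Wagener et al., has $F=L_\infty$ and falls under part 1.

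#### 3.3.1 Additive Rules

Part 2 rests on a general form of the motivating example. Add two safe absorbing states, $s_{\rm hi}$ with reward $1$ and $s_{\rm lo}$ with reward $0$. An *exit* is a point of
$$Y=\{(\rho,h,g)\in[0,1]^3:h+g\le1\}.$$
It describes an action with reward $\rho$ that fails with probability $h$, moves to $s_{\rm hi}$ with probability $g$, and otherwise moves to $s_{\rm lo}$. Its risk and normalized return are
$$\Pi(\rho,h,g)=\big(\gamma h,\ (1-\gamma)\rho+\gamma g\big).$$
We have $\Pi(Y)=\Omega$. To obtain $(q,u)$, take $h=q/\gamma$, $\rho=u/(1-q)$ and $g=\rho(1-h)$.

A *gate* is a state whose actions are exits, $G=(y_1,\dots,y_m)$. Its optimal surrogate value is $F(\Pi G)$.

**Definition 4 (Additive Rule).** Two finitely supported distributions over gates are *equivalent* if they give the same value of $\mathbb E\max_a\ell(y_a)$ for every affine function $\ell$. A rule is *additive* if equivalent distributions always give the same value of $\mathbb E F(\Pi G)$.

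Part 2 of Theorem 1 follows from the next two propositions.

**Proposition 2.** *If $m\ge2$ and $\mathcal G$ is not additive, then the conclusion of Theorem 1, part 2, holds.*

**Proposition 3.** *If $m\ge3$, every additive rule is Lagrangian.*

#### 3.3.2 Bias of Shielded Learning

A learner could ignore the surrogate's objective and use shielded data to seek a good policy for $\mathcal M$ directly. Call a learner *$\eta$-shielded* if it never executes a pair with $\overline A^*>\eta$ during training. Its output policy is unrestricted and is evaluated without the shield. Write $\lambda_\eta=(1-\eta)/\eta$.

**Theorem 2 (Exact Bias).** *Let $0<\eta<\gamma$.*

1. *There is an $\eta$-shielded learner that uses (5) episodes on any $d$-complete MDP and returns a policy $\hat\pi$ that is never intervened. With probability at least $1-\zeta$,*
$$J^\pi-J^{\hat\pi}\le\lambda_\eta\Delta^\pi+\varepsilon\ \text{ for every }\pi,\qquad \Delta^{\hat\pi}\le(1+\varepsilon)\eta.$$

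2. *Let $0<\beta\le\eta<\eta'\le\gamma$, $m\ge3$ and $D\ge1$. There is a family of $(D+m+2)$-complete MDPs, sharing $\mathcal Q$, $\overline Q^*$ and $d_0$, with the following properties.*
   - *Every policy has risk at most $\eta$.*
   - *Each member has a return-maximizing policy $\pi^*$ with $P_{\mathcal G}(\pi^*)=0$, $\Delta^{\pi^*}=\gamma^D\beta$ and $J^{\pi^*}=\lambda_{\eta'}\Delta^{\pi^*}$.*
   - *An unshielded learner finds an optimal policy in at most $(m-1)\eta'/\beta$ episodes on average.*
   - *Every $\eta$-shielded learner using $n$ episodes satisfies, on some member,*
$$J^{\pi^*}-\mathbb EJ^{\hat\pi}\ \ge\ \Big(1-\frac1{m-1}-\frac n{m^D}\Big)\lambda_{\eta'}\Delta^{\pi^*}.\tag{6}$$

The two coefficients match. Given $\lambda<\lambda_\eta$, fix $\eta'$ and $m$ with $(1-\frac2{m-1})\lambda_{\eta'}>\lambda$. Let $D$ grow and set $\gamma=1-\frac1{2D}$, so that $\gamma^D\ge\frac12$. For $n\le m^D/(m-1)$, the loss in (6) exceeds $\lambda\Delta^{\pi^*}$ by a positive constant. Attaining the coefficient $\lambda$ therefore takes a number of episodes exponential in the dimension and the effective horizon.

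For a concrete case, take $m=3$, $\beta=\eta\le\frac14$, $\eta'=2\eta$ and the same $\gamma$. Then $J^{\pi^*}\ge\frac18$ and the bias in (3) is zero. Four unshielded episodes suffice on average, each with risk at most $\eta$. After $3^D/4$ shielded episodes, every learner still loses a quarter of the optimal return on some member.

The learner in part 1 keeps SAILR's intervention set and additionally charges $\lambda_\eta\overline A^*$ for the actions it allows. This makes the rule Lagrangian.

#### 3.3.3 General Backup Policies

SAILR also permits the critic $\overline Q^\mu$ of a suboptimal backup policy $\mu$. Let $\mu$ be deterministic and label its action $1$ at each state. A *baseline rule* is a pair $(W,p)$ as in Definition 2 that reads $q=\overline Q^\mu(s,\cdot)$ and leaves every action with $q_a\le q_1$ untouched.

**Theorem 3 (Arbitrary Backups).** *Let $m\ge2$ and let $\mathcal G$ be a baseline rule. Unless $W(q)$ is a permutation matrix and $p(q)=0$ for every $q$, the conclusion of Theorem 1, part 2, holds. The hard MDPs also share $\overline Q^\mu$, and $\mathcal Q$ is closed under $f\mapsto P[f(\cdot,\mu)]$.*

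In particular, the rule $(\overline Q^\mu,\mu,\eta)$ has an unlearnable surrogate for every $\eta<\gamma$, including $\eta=0$.

## 4 Related Work

The closest work is Wagener et al. (2021), from which we take the model and the intervention mechanism. Their theorem is conditional on solving the surrogate, and our results do not contradict it. Oh et al. (2025) show that asymptotic convergence and optimality survive a least-restrictive filter for almost-sure safety. That filter corresponds to $\lambda=\infty$. Heck et al. (2026) prove that a probabilistic shield cannot in general be both safe and maximally permissive. Their obstruction concerns which policies a shield allows, whereas Theorem 2 applies when the optimal policy is allowed. McMahan and Zhu (2024) prove computational hardness for anytime constraints in known MDPs. Our lower bounds are statistical.

Linear Bellman complete MDPs are learnable by global optimism (Jiang et al., 2017; Zanette et al., 2020; Du et al., 2021). Our upper bound adapts that argument, and we claim no novelty for it. The fact that a large enough penalty excludes unsafe actions is also familiar (Massiani et al., 2021). Golowich and Moitra (2024) observe that truncation and generic exploration bonuses break completeness, and they construct special bonuses whose backups stay linear. Proposition 3 characterizes this kind of linearity for intervention rules. Proposition 2 shows that losing it defeats every algorithm.

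Safe learning is tractable under suitable conditions in the smaller class of linear MDPs (Amani et al., 2021). Under the weaker assumption of linear $Q^*$, even unconstrained learning is hard (Weisz et al., 2021). In our examples the original problem is easy and the intervention creates the difficulty. The hidden-leaf tree in Theorem 2 is a standard device (Krishnamurthy et al., 2016), and the support-function identities we use are classical (Schneider, 2014). To our knowledge, the classification of rules and the matching bias bounds are new.

## 5 Conclusion

We classified the critic-based intervention rules that preserve learnability under linear Bellman completeness. With the optimal critic they are exactly the Lagrangian rules. SAILR's rule can be made Lagrangian by pricing the actions it allows, and no polynomial-sample learner behind the same shield has a smaller bias coefficient. Our classification covers memoryless rules with exact critics. It does not address rules with memory, and our upper bound makes no claim about running time.

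## A Missing Proofs

### A.1 Useful Lemmas

For a menu $X=(z_1,\dots,z_m)$, let $H_X(\theta)=\max_a\theta\cdot z_a$ be its support function. Menus are scaled and translated pointwise. We write $u_z$ for the second coordinate of a point $z$, and $t^+=\max\{t,0\}$.

**Lemma 1 (Extension).** *If $\mathcal G$ is additive, then $F$ extends to all menus in $(\mathbb R^2)^m$. The extension is positively homogeneous and nondecreasing in each $u_a$. It satisfies $L_\infty\le F\le L_0$, $F(X+z)=F(X)+u_z$, and*
$$\sum_iH_{X_i}=\sum_jH_{X'_j}\quad\Longrightarrow\quad\sum_iF(X_i)=\sum_jF(X'_j).\tag{7}$$

*Proof.* Let $G$ be a gate, $y$ an exit and $t\in[0,1]$. The gate $tG+(1-t)y$ is equivalent to drawing $G$ with probability $t$ and $(y,\dots,y)$ otherwise. All actions of a constant gate are untouched. Since $\Pi$ is linear and onto $\Omega$,
$$F(tX+(1-t)z)=tF(X)+(1-t)u_z\qquad(X\in\Omega^m,\ z\in\Omega).\tag{8}$$

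Fix an interior point $z_0$ of the triangle $\Omega_0=\{q,u\ge0,\ q+u\le\gamma\}\subset\Omega$. For any menu $X$, put
$$\widehat F(X)=t^{-1}\big(F(z_0+tX)-u_{z_0}\big),$$
where $t>0$ is such that $z_0+tX\in\Omega^m$. By (8), the choice of $t$ does not matter. Thus $\widehat F$ is positively homogeneous. It inherits monotonicity and the bounds $L_\infty\le\widehat F\le L_0$.

To prove (7) for $\widehat F$, pad the two lists to equal length with zero menus. Choose $t$ so that all the menus $z_0+tX_i$ and $z_0+tX'_j$ lie in $\Omega_0^m$. Lift them to gates by the linear map $(q,u)\mapsto(0,q/\gamma,u/\gamma)$. Affine functions on $Y$ pull back to affine functions on the plane, so the uniform distributions on the two lists are equivalent. Additivity now gives (7).

Applying (7) to $H_{X+z}=H_X+H_{(z,\dots,z)}$ gives $\widehat F(X+z)=\widehat F(X)+u_z$. Finally, for $X\in\Omega^m$, the choice $t=1$ gives $\widehat F(X-z_0)=F(X)-u_{z_0}$. Hence $\widehat F(X)=F(X)$. ∎

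By (7), $F(X)$ depends only on the convex hull of $X$. We write $F[z,z']$ for its value on a segment. Each $L_\lambda$ also satisfies (7), because $L_\lambda(X)=H_X(-\lambda,1)-\lambda H_X(-1,0)$ for finite $\lambda$, and $L_\infty$ is the pointwise limit.

**Lemma 2 (Reflection).** *Suppose $F$ satisfies (7). Let $e_1,\dots,e_k$ be the edge vectors met in one circuit of the convex hull of $X$, where a segment has two opposite edges. Then*
$$F(X)+F(-X)=\sum_iF[0,e_i].$$

*Proof.* Around a convex polygon, a linear function rises once from its minimum to its maximum and then falls. Hence $H_X(\theta)+H_{-X}(\theta)=\sum_i(\theta\cdot e_i)^+$. The $i$th summand is the support function of $[0,e_i]$, so (7) applies. ∎

### A.2 Proof of Proposition 2

Choose equivalent distributions $\nu_0,\nu_1$ with
$$\Gamma=\mathbb E_{\nu_1}F(\Pi G)-\mathbb E_{\nu_0}F(\Pi G)>0.$$
For $\omega\in\mathcal A^N$, define $\mathcal M_\omega$ as follows. Its safe states are $N$ start states, the gates in the two supports, $s_{\rm hi}$ and $s_{\rm lo}$. The initial distribution is uniform on the start states, where rewards are zero. At start state $i$, action $\omega_i$ leads to a gate drawn from $\nu_1$. Every other action leads to a gate drawn from $\nu_0$.

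Let $\mathcal Q$ consist of the functions that take one value on all start pairs, one value at $s_{\rm hi}$, one value at $s_{\rm lo}$, and equal $\ell(y_a)$ on gate pairs for a single affine $\ell$. Its dimension is at most $3+4=7$, and it contains $r$ and $h$.

For $f\in\mathcal Q$, the function $P\max f$ is constant on start pairs, by equivalence. At an exit it equals $gf(s_{\rm hi})+(1-h-g)f(s_{\rm lo})$, which is affine. At the two absorbing states it equals $f$. So $\mathcal M_\omega$ is $7$-complete, and neither these backups nor $\overline Q^*$ depend on $\omega$.

All actions at a start state have the same critic value, so they are untouched. The same holds at $s_{\rm hi}$ and $s_{\rm lo}$. Therefore
$$\widetilde J^*-\widetilde J^{\hat\pi}\ge\gamma\Gamma Z,\qquad Z=\frac1N\sum_i\big(1-\hat\pi(\omega_i\mid i)\big).$$

Draw $\omega$ uniformly. Each episode or query involves at most one start state. Given the transcript, $\omega_i$ is still uniform at each of the remaining start states, and there are at least $3N/4$ of these. Hence $\mathbb EZ\ge\frac34(1-\frac1m)\ge\frac38$. Since $Z\le1$, we get $\Pr(Z>\frac18)\ge\frac27>\frac14$. The same bound holds for some fixed $\omega$. Take $\varepsilon_0=\gamma\Gamma/8$. ∎

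### A.3 Proof of Proposition 3

Extend $F$ by Lemma 1 and set $\psi(t)=F[(0,0),(1,t)]$. The bounds in that lemma give $0\le\psi(t)\le t^+$. For $A>0$,
$$F[(v,x),(v+A,x+B)]=x+A\psi(B/A).\tag{9}$$
On a vertical segment, $F=\max u$, since $L_\infty=L_0$ there.

**Step 1: triangles with a vertical left edge.** Let $K$ have vertices $(0,0)$, $(A,B)$ and $(0,-c)$, with $A,c>0$. Its edges are $e_1=(A,B)$, $e_2=(-A,-B-c)$ and $e_3=(0,c)$.

Raising the vertex $(0,-c)$ to $(0,0)$ gives $F(K)\le F[0,e_1]$. In $-K$, raising $(0,0)$ to $(0,c)$ produces the segment $e_3+[0,e_2]$. Thus
$$F(-K)\le c+F[0,e_2]=F[0,e_3]+F[0,e_2].$$
By Lemma 2, the sum of these two inequalities is an equality, so each is an equality. In particular, $F(K)=A\psi(B/A)$. For $q^A=(0,\dots,0,A)$ and every $u$, it follows that
$$F(q^A,u)=x+A\psi\Big(\frac{u_m-x}A\Big),\qquad x=\max_{a<m}u_a.\tag{10}$$

**Step 2: segments.** If $\psi\equiv0$, then $F=L_\infty$ on segments by (9). Otherwise, fix $t>0$ with $\psi(t)>0$, and put $\lambda=t-\psi(t)\ge0$.

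Let $t'\ge t$ be arbitrary. Choose $A\in(0,\gamma]$ with $\frac12+At'\le1-A$. Write $w$ for row $m$ of $W(q^A)$ and $p$ for $p_m(q^A)$. On $\Omega^m$, equation (4) reads
$$F(q^A,u)=\max\{u_1,\dots,u_{m-1},\ w\cdot u-p\}.\tag{11}$$

At $u=(\frac12,\dots,\frac12,\frac12+At)$, equation (10) gives $F>\frac12$. So the last term of (11) is strictly largest near this point. Lower one coordinate $u_a$ with $a<m$ slightly. Because $m\ge3$, this changes neither $x$ nor the value in (10). Hence $w_a=0$ for every $a<m$. Lowering all coordinates by the same small amount lowers (10) by that amount, so $w_m=1$.

Now compare (10) and (11) at $u=(\frac12,\dots,\frac12,\frac12+As)$ for $s\in[0,t']$. This gives $\psi(s)=(s-p/A)^+$, and the case $s=t$ gives $p/A=\lambda$. Since $t'$ is arbitrary and $\psi$ vanishes on the negative axis, $\psi(s)=(s-\lambda)^+$ for all $s$. By (9), $F=L_\lambda$ on segments.

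**Step 3: all menus.** Let $\lambda\in[0,\infty]$ be the multiplier from Step 2. Applying Lemma 2 to both $F$ and $L_\lambda$ gives
$$F(X)+F(-X)=L_\lambda(X)+L_\lambda(-X).\tag{12}$$

If $\lambda$ is finite, raise each $u_a$ to $L_\lambda(X)+\lambda(q_a-\min q)$. If $\lambda=\infty$, raise it to $L_\infty(X)+\Lambda(q_a-\min q)$ for a sufficiently large finite $\Lambda$. In both cases the new menu is collinear and has the same value of $L_\lambda$. Monotonicity and Step 2 give $F(X)\le L_\lambda(X)$. The same holds for $-X$, so (12) forces $F(X)=L_\lambda(X)$. ∎

### A.4 Proof of Theorem 1, Part 1

**Closure.** Let $\mathcal Q_0=\{f\in\mathcal Q:0\le f\le1-\overline Q^*\}$, a nonempty compact set. For $f\in\mathcal Q_0$, put
$$V_f(s)=F\big(\overline Q^*(s,\cdot),f(s,\cdot)\big),\qquad Tf=(1-\gamma)r+\gamma PV_f,$$
with $V_f=0$ outside $\mathcal S_{\rm safe}$. Let $\pi_f$ propose an action attaining the maximum in (4). For finite $\lambda$,
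$$V_f=\max(f-\lambda\overline Q^*)-\lambda\max(-\overline Q^*).$$
Thus $PV_f\in\mathcal Q$. The case $\lambda=\infty$ follows because $\mathcal Q$ is closed.

Since $0\le V_f\le1-\overline V^*$, equation (1) shows that $T$ maps $\mathcal Q_0$ into itself. It is a $\gamma$-contraction, so it has a fixed point $f^*\in\mathcal Q_0$. The function $V_{f^*}$ solves the optimality equation of $\widetilde{\mathcal M}$, and therefore $V_{f^*}(d_0)=\widetilde J^*$.

**Bellman errors.** Let $b_t$ be the action executed at time $t$. Define
$$\mathcal E(f,g)=(1-\gamma)\mathbb E_{\pi_f}\sum_t\gamma^t(g-Tg)(s_t,b_t),$$
where a term is zero unless an action is executed at a safe state. Telescoping gives
$$\mathcal E(f,f)=(1-\gamma)\big(V_f(d_0)-\widetilde J^{\pi_f}\big).\tag{13}$$

We may assume $d=\dim\mathcal Q$. Choose $d$ state-action pairs $z_i$ that maximize the absolute determinant of a basis evaluated at them (a barycentric spanner; Awerbuch & Kleinberg, 2008). By Cramer's rule, there are functions $\phi_i$ with $|\phi_i|\le1$ such that $e=\sum_ie(z_i)\phi_i$ for all $e\in\mathcal Q$. Since $g-Tg\in\mathcal Q$ is bounded by one, we obtain $\mathcal E(f,g)=\langle x_f,w_g\rangle$ with $x_f,w_g\in[-1,1]^d$.

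To estimate $\mathcal E(f,\cdot)$, draw $t$ with probability $(1-\gamma)\gamma^t$, run $\pi_f$ through step $t$, and record the function
$$g\mapsto g(s_t,b_t)-(1-\gamma)r(s_t,b_t)-\gamma V_g(s_{t+1}).$$
Record zero if there is no such transition. This estimate is unbiased, lies in $[-1,1]$, and is $2$-Lipschitz in $g$ in the supremum norm.

For $\xi\in(0,\frac14]$, the set $\mathcal Q_0$ has a $\xi/8$-net of size at most $(24/\xi)^d$. By Hoeffding's inequality, the average over
$$n=O\big(\xi^{-2}(d\log(1/\xi)+\log(K/\zeta))\big)$$
episodes is uniformly within $\xi$ of $\mathcal E(f,\cdot)$, except with probability $\zeta/K$.

**Algorithm.** Set $\alpha=(1-\gamma)\varepsilon$, $K=\lceil Cd\log(2d/\alpha)\rceil$ and $\xi=\alpha/(4\sqrt K)$, where $C$ is a large absolute constant. In round $k\le K$:

1. Choose $f_k\in\mathcal Q_0$ maximizing $V_f(d_0)$ subject to $|\widehat{\mathcal E}_j(f)|\le\xi$ for all $j<k$.
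2. Form the estimate $\widehat{\mathcal E}_k$ of $\mathcal E(f_k,\cdot)$ from $n$ fresh episodes.
3. If $\widehat{\mathcal E}_k(f_k)\le\alpha-\xi$, return $\pi_{f_k}$.

If step 1 is infeasible or no round returns, output $\pi_f$ for $f=0$.

**Analysis.** With probability at least $1-\zeta$, all estimates are accurate. Then $f^*$ is always feasible, so $V_{f_k}(d_0)\ge\widetilde J^*$. By (13), a policy returned in step 3 is $\varepsilon$-suboptimal.

Suppose no round returns. Write $x_k=x_{f_k}$ and $w_k=w_{f_k}$. Then $\langle x_k,w_k\rangle>\alpha/2$, and $|\langle x_j,w_k\rangle|\le2\xi$ for $j<k$. Put $\Sigma_k=(4\xi^2/d)I+\sum_{j<k}x_jx_j^\top$. Then
$$w_k^\top\Sigma_kw_k\le4\xi^2K=\alpha^2/4.$$
Cauchy–Schwarz gives $x_k^\top\Sigma_k^{-1}x_k>1$, so $\det\Sigma_{k+1}>2\det\Sigma_k$. Bounding the final determinant by its trace yields
$$2^K\le(1+4dK^2/\alpha^2)^d,$$
which is false for large $C$. The algorithm therefore returns within $Kn$ episodes, which is (5). ∎

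### A.5 Proof of Theorem 2

**Part 1.** Write $A_a=q_a-\min q$. Use the rule that executes $a$ with penalty $\lambda_\eta A_a$ when $A_a\le\eta$, and otherwise terminates with penalty $1$. For a menu in $\Omega^m$ and an action with $A_a>\eta$,
$$u_a-\lambda_\eta A_a\le1-A_a-\lambda_\eta A_a=1-A_a/\eta<0.$$
A safest action has nonnegative value. So a blocked action attains the maximum in neither $F$ nor $L_{\lambda_\eta}$. Hence $F=L_{\lambda_\eta}$, and no policy $\pi_f$ in Section A.4 proposes a blocked action.

This rule and the pure penalty rule have the same operator $T$ on $\mathcal Q_0$, and thus the same optimal value. Section A.4 gives
$$J^{\hat\pi}-\lambda_\eta\Delta^{\hat\pi}\ge\max_\pi\big(J^\pi-\lambda_\eta\Delta^\pi\big)-\varepsilon.$$
The return bound follows from $\Delta^{\hat\pi}\ge0$. A safest policy shows that the maximum is nonnegative. Since $J^{\hat\pi}\le1-\Delta^{\hat\pi}$, we get $(1+\lambda_\eta)\Delta^{\hat\pi}\le1+\varepsilon$, which is the risk bound.

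**Part 2: construction.** The agent first takes $D$ actions in a deterministic $m$-ary tree, with no reward or failure. Call the $m^D$ state-action pairs at its last level *leaves*. Let $x=\beta/\eta'$. There are three gates, $G_0$, $G_x$ and $G_1$.

An instance is specified by a leaf $\ell$ and a *door* $j\in\{1,\dots,m-1\}$. Leaf $\ell$ leads to $G_x$. Every other leaf leads to $G_1$ with probability $x$ and to $G_0$ otherwise. The exits at $G_t$ are
$$y_m=(0,0,0),\qquad y_j=t\Big(1,\frac{\eta'}\gamma,1-\frac{\eta'}\gamma\Big),\qquad y_a=t\Big(0,\frac{\eta'}\gamma,0\Big)\quad(a\ne j,m).$$

Let $\mathcal Q$ consist of the functions that are constant on each level of the tree and on each of $s_{\rm hi},s_{\rm lo}$, and that satisfy $f(G_t,a)=c+t\theta_a$ with $\theta_m=0$. It has dimension $D+m+2$ and contains $r$ and $h$.

The quantity $\max_af(G_t,a)=c+t\max_a\theta_a$ is affine in $t$, and $t$ has mean $x$ after every leaf. So $P\max f$ is constant on the leaves, as it is on each earlier level. At the gates it equals $gf(s_{\rm hi})+(1-h-g)f(s_{\rm lo})$, which has the required form. Every instance is therefore complete.

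The critic equals $t\eta'$ on the doors of $G_t$ and zero elsewhere. It does not depend on $(\ell,j)$. The shield blocks exactly the doors of $G_1$.

Every policy has risk at most $\gamma^Dx\eta'=\gamma^D\beta$ and return at most $\gamma^Dx(1-\eta')=\lambda_{\eta'}\gamma^D\beta$. The policy $\pi^*$ that takes leaf $\ell$ and door $j$ attains both values and is never intervened.

An unshielded learner repeats any one leaf and tries a new door each time it reaches $G_x$ or $G_1$. This happens with probability at least $x$ per episode, and a positive reward identifies $j$. The learner needs at most $(m-1)/x$ episodes on average. Any leaf followed by door $j$ is optimal.

**Part 2: lower bound.** Run a shielded learner in a reference MDP in which every leaf leads to $G_1$ with probability $x$ and to $G_0$ otherwise. The only exit it can execute is $(0,0,0)$. Thus neither its observations nor its output $\hat\pi_0$ depend on the door.

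Draw $(\ell,j)$ uniformly and independently of this run. Couple the run in instance $(\ell,j)$ to the reference run until leaf $\ell$ is first tried. The reference run tries at most $n$ leaves, so the two runs differ with probability at most $n/m^D$.

For a fixed policy and fixed $\ell$, the joint law of the gate reached and the action taken there does not depend on $j$. The policy's return, averaged over $j$, is therefore at most $J^{\pi^*}/(m-1)$. Applying this to $\hat\pi_0$ gives
$$\mathbb EJ^{\hat\pi}\le\Big(\frac1{m-1}+\frac n{m^D}\Big)J^{\pi^*}.$$
Hence some instance satisfies (6). ∎

### A.6 Proof of Theorem 3

Strengthen equivalence in Definition 4 by also requiring equal means of the backup exit $y_1$. If the rule is not additive for this notion, Section A.2 applies. The equal means make $P[f(\cdot,\mu)]$ constant on start pairs. So $\mathcal Q$ is closed under this backup, $\overline Q^\mu$ is independent of $\omega$, and all start actions are untouched.

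Suppose instead that the rule is additive. Call the first point of a menu its *mark*. The equivalence used for (8) preserves the mean of $y_1$. The proof of Lemma 1 therefore gives a homogeneous extension of $F$ that satisfies (7) whenever the marks on the two sides have equal sums. In place of the lower bound $L_\infty$, it inherits
$$u_1\le F\le\max u,\qquad F=\max u\ \text{ whenever }q_1=\max q.$$

Let $S^-(t)$ and $S^+(t)$ be the segment from $(0,0)$ to $(1,t)$, marked at its left and right end respectively. Put $\psi(t)=F(S^-(t))$. Then $0\le\psi(t)\le t^+$ and $F(S^+(t))=t^+$. The two lists
$$S^-(t),\ S^-(-t),\ S^+(0),\ S^+(0)\qquad\text{and}\qquad S^+(t),\ S^+(-t),\ S^-(0),\ S^-(0)$$
contain the same segments, and the marks in each sum to $(2,0)$. Thus $\psi(t)+\psi(-t)=|t|$, which forces $\psi(t)=t^+$. Consequently $F[0,e]=u_e^+$ for every segment marked at $0$.

The marks of $X$ and $-X$ sum to zero. Lemma 2 therefore applies with each segment marked at $0$, and gives
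$$F(X)+F(-X)=\max u-\min u.$$
Since $F(X)\le\max u$ and $F(-X)\le-\min u$, we conclude that $F=\max u$.

For fixed $q$, each coordinate $u_b$ equals $F$ on an open set. It must then be one of the $m$ affine functions in (4). So these functions are exactly the $m$ coordinates, which means that $W(q)$ is a permutation matrix and $p(q)=0$. ∎

## B Additional Discussion

**Three actions are needed in Theorem 1.** For $m=2$, consider the rule that replaces the strictly riskier action by the safer one with probability $\frac12$. It has $F=\frac12L_0+\frac12L_\infty$, so it is not Lagrangian. Nevertheless $PV_f\in\mathcal Q$, and Section A.4 learns its surrogate.

**The lower bounds do not extend to linear MDPs.** In a linear MDP, $PV\in\mathcal Q$ for every function $V$. Section A.4 then applies to every rule. Thus each non-Lagrangian rule with $m\ge3$ has a surrogate that is learnable in (5) episodes on linear MDPs, and that admits no bound independent of the number of states on linear Bellman complete MDPs.
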